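# NECESSARY AND SUFFICIENT CONDITIONS ON PERTURBATION DIRECTIONS FOR COERCIVE GENERALIZED VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider generalized vector variational inequalities on a closed convex set $K$ in a reflexive Banach space. The mapping $F$ satisfies a weak coercivity condition and is the sum of a completely upper semi-continuous mapping and a hemicontinuous monotone mapping, whose values are convex sets of compact operators with suitable compactness properties. We determine exactly the bounded operators $p$ for which the problem with mapping $F-\varepsilon p$ is solvable for every such $F$, and those for which its solution set is always nonempty and bounded. In the latter case the optimal set containing the solutions is found; it does not depend on $\varepsilon>0$. For $F$ bounded on bounded sets, we also determine the directions for which solvability always survives perturbations of both $F$ and $K$ that are small relative to $\varepsilon$. These results strengthen the directional perturbation theorems of Liu, Fang and Hu and supply their converses.

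**Key words:** *generalized vector variational inequality, perturbation direction, coercivity, bounded section, stability*

**Mathematics Subject Classification:** *49J40; 47H04; 90C31*

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space and $K\subseteq X$ is nonempty, closed and convex. The real Banach space $Y\neq\{0\}$ is ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\ne\emptyset$. We write $L(X,Y)$ for the bounded linear operators and $L_c(X,Y)$ for the completely continuous ones, which by reflexivity are the compact ones. Let $B_r$ be the closed ball of radius $r$ about the origin, and put $K_r=K\cap B_r$ and $K^\delta=K+B_\delta$.

For $F:K\to2^{L(X,Y)}$, the set-valued form of Giannessi's problem [10] is

$$GVVI(F,K)\qquad\text{find }x\in K,\ \xi\in F(x)\text{ with }\ \xi(y-x)\notin-\operatorname{int}C\quad\forall y\in K.$$

The points $x$ that solve it form the set $SOL(F,K)$. The case $Y=\mathbb R$, $C=\mathbb R_+$ is the scalar generalized variational inequality.

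Li and He [13] showed that a coercive scalar problem in finite dimensions stays solvable when $F$ is perturbed along an interior point of the barrier cone $barr(K)$. Wang [20] obtained nonemptiness and boundedness in reflexive spaces; see also [14]. Tang and Li [19] treated mixed problems, and Luo [16] perturbed the constraint set as well.

The closest earlier work is that of Liu, Fang and Hu [15, Theorems 3.10 and 4.3]. They assume that $\operatorname{int}barr(K)\neq\emptyset$, that $F$ is completely upper semi-continuous and coercive on a neighborhood of $K$, and that $p\in L_c(X,Y)$ is interior to the strong dual cone of the recession cone $K_\infty$. They conclude that
$$\emptyset\ne SOL(F-\varepsilon p,K^\delta)\subseteq B_{1/\varepsilon}\quad\text{for all small }\varepsilon,\delta>0 .$$
Related recession conditions occur in vector complementarity problems [8], vector equilibrium problems [21] and vector optimization [5, 18]. Stability of noncoercive scalar problems under uniform perturbations is studied in [1].

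Our aim is to replace the sufficient condition of [15] by exact ones. For an arbitrary $p\in L(X,Y)$, consider:

- **(S)** $\{x\in K: px\notin z-\operatorname{int}C\}$ is bounded for every $z\in Y$;
- **(W)** $\{x\in K: px\in z+C\}$ is bounded for every $z\in Y$;
- **(N)** $p(y-x)\notin\operatorname{int}C$ for all $x,y\in K$.

Condition (S) implies (W), which is a bounded-section condition of a kind familiar in vector optimization (cf. [4]). If $\operatorname{int}barr(K)\ne\emptyset$ and $p$ is compact, (S) is the hypothesis of [15]. For mappings that are admissible and coercive (Definitions 2.1 and 2.2), a class containing that of [15], we prove the following.

1. $SOL(F-\varepsilon p,K)$ is nonempty for all $F$ and all $\varepsilon>0$ **if and only if (W) or (N) holds** (Theorem 3.5).
2. It is nonempty and bounded for all $F$ and all $\varepsilon>0$ **if and only if (S) holds**. The radius $1/\varepsilon$ can then be replaced by a constant. The same is true on $K^\delta$ when coercivity holds on a neighborhood of $K$ (Theorems 3.5 and 4.1).
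3. Solvability persists under small perturbations of both the mapping and the set, for all $F$ bounded on bounded sets, **if and only if (W) holds**. Here coercivity is required on $K$ only, and the perturbations have size at most $\min\{1,c\varepsilon\}$ (Theorem 4.4).

The proofs in [15] scalarize with a functional fixed in advance. Under (W) this cannot work in general (Example 3.8), so we find the functional together with the solution. A varying scalarization was used for a different purpose, in finite dimensions, by Bianchi, Konnov and Pini [3]. We do not treat mixed problems, quasimonotone mappings, or the different coercivity condition of [15, Theorems 3.4 and 4.1].

Section 2 collects definitions and lemmas. Section 3 deals with perturbations of $F$, and Section 4 with perturbations of both $F$ and $K$.

## 2 Preliminaries

Fix $e\in\operatorname{int}C$ with $e+z\in C$ whenever $\|z\|\le1$, and set
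$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},\qquad \varphi(z)=\max_{\lambda\in\Lambda}\lambda(z).$$
The set $\Lambda$ is a nonempty, convex, weak\* compact subset of the unit ball. The function $\varphi$ is the scalarizing function of [9]. It is sublinear and $1$-Lipschitz, and
$$\varphi(z+te)=\varphi(z)+t,\qquad \varphi(z)\le0\iff z\in-C,\qquad\varphi(z)<0\iff z\in-\operatorname{int}C .$$
We write $\lambda\xi$ for $\lambda\circ\xi$. For $u\in X^*$, the operator $x\mapsto u(x)e$ is denoted by $u\otimes e$, so $\lambda(u\otimes e)=u$ for $\lambda\in\Lambda$. Separating the convex set $\xi(K-x)$ from $-\operatorname{int}C$ shows that, for $x\in K$,
$$x\in SOL(F,K)\iff\exists\,\xi\in F(x),\ \lambda\in\Lambda:\quad\lambda\xi(y-x)\ge0\quad\forall y\in K.\tag{2.1}$$

As in [15], *completely upper semi-continuous* means upper semi-continuous from the weak topology to the norm topology.

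**Definition 2.1.** $F$ is *admissible* on $K$ if $F=F_1+F_2$, where $F_1,F_2:K\to2^{L_c(X,Y)}$ have nonempty convex values and satisfy the following.

(i) $F_1$ has norm compact values and is completely upper semi-continuous on every $K_\rho$.

(ii) The values of $F_2$ are compact in the weak operator topology. Moreover, $(\eta-\xi)(y-x)\in C$ whenever $\xi\in F_2(x)$ and $\eta\in F_2(y)$, and
$$\limsup_{t\downarrow0}\max_{\eta\in F_2(x+t(y-x))}\lambda\eta(y-x)\le\max_{\eta\in F_2(x)}\lambda\eta(y-x)\qquad\forall x,y\in K,\ \lambda\in\Lambda .$$

The mappings of [15] have $F_2=0$. If $g:X\to\mathbb R$ is convex and continuous, then $\partial g\otimes e$ satisfies (ii), because $\partial g$ is monotone with weakly compact convex values and right derivatives of convex functions are right-continuous.

**Definition 2.2.** Let $r>0$. The mapping $F$ is *$r$-coercive* on $K$ if $K_r\ne\emptyset$ and, for every $x\in K\setminus K_r$ and $\xi\in F(x)$, some $y\in K_r$ satisfies $\xi(y-x)\in-C$. It is *coercive* if it is $r$-coercive for some $r$.

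Condition $(C_2)$ of [15] is the special case in which $y$ does not depend on $\xi$.

**Lemma 2.3** (See [7])**.** *Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $T(w)\subseteq Z$ be closed for each $w\in Z$. If $co\{w_1,\dots,w_n\}\subseteq\bigcup_iT(w_i)$ for all finite families in $Z$, then $\bigcap_{w\in Z}T(w)\neq\emptyset$.*

**Lemma 2.4** (See [6])**.** *Let $E$ be a nonempty compact convex subset of a Hausdorff topological vector space and $D$ a nonempty convex set. If $f:E\times D\to\mathbb R$ is concave and upper semi-continuous in the first variable and convex in the second, then $\max_E\inf_Df=\inf_D\max_Ef$.*

**Lemma 2.5** (See [12])**.** *If $\operatorname{int}barr(K)\neq\emptyset$, $x_n\in K$, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup d$, then $d\in K_\infty\setminus\{0\}$.*

The next lemma adapts Minty's linearization [17]. For an admissible $F$, points $x,y\in K$ and $\lambda\in\Lambda$, put
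$$m(x,\lambda,y)=\max_{\xi\in F_1(x)}\lambda\xi(y-x)+\min_{\eta\in F_2(y)}\lambda\eta(y-x).$$

**Lemma 2.6.** (i) *$m(x,\lambda,y)\ge\lambda\xi(y-x)$ for all $\xi\in F(x)$.*

(ii) *$m(\cdot,\cdot,y)$ is upper semi-continuous on each $K_\rho\times\Lambda$, for the weak and weak\* topologies.*

(iii) *Let $D\subseteq K$ be convex, $x\in D$ and $u\in X^*$. If $m(x,\lambda,y)\ge u(y-x)$ for all $y\in D$, then some $\xi\in F(x)$ satisfies $\lambda\xi(y-x)\ge u(y-x)$ for all $y\in D$.*

*Proof.* Part (i) follows from the monotonicity of $F_2$.

(ii) For $x,x'\in K_\rho$ and $\lambda,\lambda'\in\Lambda$,
$$|\lambda'\xi'(y-x')-\lambda\xi(y-x)|\le(\|y\|+\rho)\|\xi'-\xi\|+\|\xi(x-x')\|+|(\lambda'-\lambda)\xi(y-x)|.$$
A compact operator is weak-to-norm continuous on bounded sets. Hence $(x,\lambda,\xi)\mapsto\lambda\xi(y-x)$ is continuous on $K_\rho\times\Lambda\times L_c(X,Y)$. The first term of $m$ is then upper semi-continuous by Berge's theorem [2], and the second is an infimum of continuous functions.

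(iii) Apply the hypothesis at $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. Definition 2.1(ii) gives $\max_{\xi\in F(x)}(\lambda\xi-u)(y-x)\ge0$ for each $y\in D$. Now use Lemma 2.4, with the weak operator topology on $F(x)$. □

For $p\in L(X,Y)$ define on $X$
$$h_W(x)=\max_{\lambda\in\Lambda}(-\lambda px)=\varphi(-px),\qquad h_S(x)=\min_{\lambda\in\Lambda}(-\lambda px)=-\varphi(px).$$
Both functions are positively homogeneous and $\|p\|$-Lipschitz. Also $h_S\le h_W$, and $h_W$ is convex. Put
$$E_r=\{x\in K:\ p(y-x)\notin\operatorname{int}C\text{ for some }y\in K_r\}.$$
Thus $K_r\subseteq E_r$. A point $x\in K$ lies in $E_r$ exactly when $\varphi(p(x-y))\ge0$ for some $y\in K_r$, and consequently
$$h_S(x)\le r\|p\|\qquad\forall x\in E_r.\tag{2.2}$$
We say that a function $h$ *grows linearly on $K$* if there are $a>0$ and $b\ge0$ with
$$h(x)\ge a\|x\|-b\qquad\forall x\in K.\tag{2.3}$$

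**Lemma 2.7.** (i) *(W) holds iff $h_W$ has bounded sublevel sets in $K$, iff $h_W$ grows linearly on $K$.*

(ii) *(S) holds iff $h_S$ has bounded sublevel sets in $K$, iff every $E_r$ is bounded, iff $h_S$ grows linearly on $K$.*

*In particular, (S) implies (W).*

*Proof.* For $z=-te$, the sets in (W) and (S) are the sublevel sets in $K$ of $h_W$ and $h_S$ at level $t$. For general $z$ they lie in the sublevel sets at level $\varphi(-z)$. This proves the first equivalence in each part. Linear growth clearly gives bounded sublevel sets. Fix $y_0\in K$.

(i) Under (W), there is $\rho>0$ with $h_W(x)\ge h_W(y_0)+1$ whenever $x\in K$ and $\|x-y_0\|=\rho$. By convexity, $h_W(x)\ge h_W(y_0)+\|x-y_0\|/\rho$ for $x\in K$ with $\|x-y_0\|\ge\rho$. This yields (2.3).

(ii) By (2.2), (S) makes each $E_r$ bounded. Suppose now that each $E_r$ is bounded. We may assume $K$ unbounded, since (2.3) is trivial otherwise. Take $r_0>\|y_0\|$ and $y_1\in K\setminus E_{r_0}$, so that $\gamma:=-\varphi(p(y_1-y_0))>0$. Take $r_1>\|y_1\|$ and $\rho$ with $\|x-y_0\|<\rho$ on $E_{r_1}$. If $x'\in K$ and $\|x'-y_0\|=\rho$, then $x'\notin E_{r_1}$, so
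$$\varphi(p(x'-y_0))\le\varphi(p(x'-y_1))+\varphi(p(y_1-y_0))<-\gamma .$$
By homogeneity, $\varphi(p(x-y_0))\le-\gamma\|x-y_0\|/\rho$ for all $x\in K$ with $\|x-y_0\|\ge\rho$. This yields (2.3) for $h_S$. □

The strong and weak dual cones of $K_\infty$ used in [15] are
$$P^S=\{v\in L_c(X,Y):vd\in-C\ \ \forall d\in K_\infty\},\qquad P^W=\{v\in L_c(X,Y):vd\notin\operatorname{int}C\ \ \forall d\in K_\infty\}.$$

**Lemma 2.8.** *Let $\operatorname{int}barr(K)\ne\emptyset$ and $p\in L_c(X,Y)$. Then (S) is equivalent to $p\in\operatorname{int}P^S$, and (W) is equivalent to $p\in\operatorname{int}P^W$.*

*Proof.* Let $(h,P)$ be $(h_S,P^S)$ or $(h_W,P^W)$, and write $h^v$ for the function $h$ built from $v$ in place of $p$. Then $v\in P$ iff $h^v\ge0$ on $K_\infty$. If (2.3) holds, then $h(d)\ge a\|d\|$ on $K_\infty$. Hence every compact $v$ with $\|v-p\|\le a$ lies in $P$.

Conversely, let $p\in\operatorname{int}P$ and $d\in K_\infty\setminus\{0\}$. Choose $\ell\in X^*$ with $\ell(d)=1$. For small $t>0$ we have $p+t\,\ell\otimes e\in P$, so $h(d)\ge t>0$. Suppose $h$ were bounded above along a sequence $x_n\in K$ with $\|x_n\|\to\infty$. Along a subsequence, $x_n/\|x_n\|\rightharpoonup d\in K_\infty\setminus\{0\}$ by Lemma 2.5. Compactness of $p$ gives $h(d)\le0$, a contradiction. Lemma 2.7 completes the proof. □

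## 3 Results with the Mapping Perturbed

We first solve the problem on a ball while forcing the scalarizing functional to be extremal for the direction at the solution. We then derive the sufficient conditions and construct mappings showing that they are necessary.

**Lemma 3.1.** *Let $F$ be admissible on $K$, $K_R\ne\emptyset$ and $q\in L(X,Y)$. Let $\Lambda'\subseteq\Lambda$ be nonempty, convex and weak\* compact. Then there are $x\in K_R$, $\xi\in F(x)$ and $\lambda\in\Lambda'$ with*
$$\lambda(\xi-q)(y-x)\ge0\quad\forall y\in K_R,\qquad\qquad\lambda qx=\min_{\mu\in\Lambda'}\mu qx .$$

*Proof.* Give $Z=K_R\times\Lambda'$ the product of the weak and weak\* topologies. For $(y,\mu)\in Z$ let
$$T(y,\mu)=\{(x,\lambda)\in Z:\ m(x,\lambda,y)+\mu qx-\lambda qy\ge0\}.$$
The term $\mu qx$ is continuous in $x$, and $\lambda qy$ is continuous in $\lambda$. So $T(y,\mu)$ is closed by Lemma 2.6(ii).

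Let $(x,\lambda)=\sum_it_i(y_i,\mu_i)$ be a convex combination and pick $\xi\in F(x)$. Then
$$\sum_it_i\big[\lambda\xi(y_i-x)+\mu_iqx-\lambda qy_i\big]=0 .$$
Some bracket is nonnegative, and for that index $(x,\lambda)\in T(y_i,\mu_i)$ by Lemma 2.6(i).

Lemma 2.3 therefore provides $(x,\lambda)$ lying in every $T(y,\mu)$. The choice $y=x$ gives $\mu qx\ge\lambda qx$ for all $\mu\in\Lambda'$. The choice $\mu=\lambda$ gives $m(x,\lambda,y)\ge\lambda q(y-x)$ for all $y\in K_R$, and Lemma 2.6(iii) supplies $\xi$. □

The passage from a ball to all of $K$ follows the classical boundary argument of [11].

**Lemma 3.2.** *Let $F$ be admissible on $K$, $p\in L(X,Y)$ and $\varepsilon>0$.*

(i) *Let $K_R\ne\emptyset$. Suppose that for each $x\in K$ with $\|x\|=R$ and each $\xi\in F(x)$, some $y\in K_R$ satisfies*
$$\varphi(\xi(y-x))+\varepsilon h_W(y)<\varepsilon h_W(x).$$
*Then $SOL(F-\varepsilon p,K)\cap B_R\neq\emptyset$.*

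(ii) *If $x\in SOL(F-\varepsilon p,K)$, then some $\xi\in F(x)$ satisfies $\varphi(\xi(y-x))+\varepsilon h_W(y)\ge\varepsilon h_S(x)$ for all $y\in K$.*

*Proof.* The inequality $\lambda(\xi-\varepsilon p)(y-x)\ge0$, with $\lambda\in\Lambda$, implies
$$\varphi(\xi(y-x))+\varepsilon h_W(y)\ge-\varepsilon\lambda px .\tag{3.1}$$
Together with (2.1), this proves (ii).

For (i), take $x,\xi,\lambda$ from Lemma 3.1 with $q=\varepsilon p$ and $\Lambda'=\Lambda$. Then (3.1) holds for all $y\in K_R$, and its right side equals $\varepsilon h_W(x)$. The hypothesis forces $\|x\|<R$. Thus $x$ is a local, hence global, minimizer of $\lambda(\xi-\varepsilon p)$ on $K$, and (2.1) applies. □

**Proposition 3.3.** *Let $F$ be admissible and $r$-coercive on $K$, $p\in L(X,Y)$ and $\varepsilon>0$. For $a,b$ as in (2.3), put $R_0=\max\{r,(b+r\|p\|)/a\}$.*

(i) *If $h_W$ satisfies (2.3), then $SOL(F-\varepsilon p,K)\cap B_R\ne\emptyset$ for every $R>R_0$.*

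(ii) *If (N) holds, then $SOL(F-\varepsilon p,K)\ne\emptyset$.*

(iii) *Always $SOL(F-\varepsilon p,K)\subseteq E_r$. If $h_S$ satisfies (2.3), then $E_r\subseteq B_{R_0}$.*

*Proof.* (i) Let $x\in K$, $\|x\|=R$ and $\xi\in F(x)$. Coercivity gives $y\in K_r$ with $\varphi(\xi(y-x))\le0$. Moreover $h_W(y)\le r\|p\|<aR-b\le h_W(x)$. Apply Lemma 3.2(i).

(ii) Separating the symmetric convex set $p(K-K)$ from $\operatorname{int}C$ gives $\lambda\in\Lambda$ such that $\lambda p$ is constant on $K$. Fix $R>r$. By Lemma 3.1 with $\Lambda'=\{\lambda\}$, there are $x\in K_R$ and $\xi\in F(x)$ such that $x$ minimizes $\lambda\xi$ on $K_R$.

Some $y\in K_r$ has $\lambda\xi y\le\lambda\xi x$: take $y=x$ if $\|x\|\le r$, and use coercivity otherwise. Then $y$ minimizes $\lambda\xi$ on $K_R$, and hence on $K$ because $\|y\|<R$. The same is therefore true of $x$, and (2.1) applies.

(iii) Let $x\in K\setminus E_r$ and $\xi\in F(x)$. Then $\|x\|>r$, so some $y\in K_r$ has $\xi(y-x)\in-C$. Since $p(y-x)\in\operatorname{int}C$, we get $(\xi-\varepsilon p)(y-x)\in-\operatorname{int}C$. Hence $x$ is not a solution. The last assertion follows from (2.2). □

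**Proposition 3.4.** *Let $p\in L(X,Y)$. Below, $K'$ ranges over the closed convex sets containing $K$.*

(i) *If (W) fails, there is $v\in L_c(X,Y)$ with $\|v\|=1$ and $SOL(\delta v-\varepsilon p,K)=\emptyset$ for all $\delta,\varepsilon>0$.*

(ii) *If (W) and (N) both fail, there are an admissible $F$ on $X$ and $y_0\in K$ such that $\xi(y_0-x)\in-C$ for all $x\in X$ and $\xi\in F(x)$, while*
$$SOL(F-\varepsilon p,K')=\emptyset\quad\text{for all }\varepsilon>0\text{ and all }K'.$$
*If $p$ is compact, $F$ can be taken single-valued and weak-to-norm continuous on every $K^\delta$.*

(iii) *If (S) fails, there are $r>0$ and a completely upper semi-continuous $F:X\to2^{L_c(X,Y)}$ with nonempty compact convex values such that the following hold. For each $x\in X$, some $y\in K_r$ satisfies $\xi(y-x)\in-C$ for all $\xi\in F(x)$. The set $SOL(F-\varepsilon p,K')$ is unbounded for all $\varepsilon>0$ and all $K'$.*

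*Proof.* Suppose (W) fails. Then some sublevel set of $h_W$ in $K$ is unbounded. By the uniform boundedness principle there are $\ell\in X^*$, $x_n\in K$ and $t_0\in\mathbb R$ with
$$\ell(x_n)\to+\infty,\qquad\lambda px_n\ge-t_0\quad\forall\lambda\in\Lambda,\ \forall n.\tag{3.2}$$

(i) Scale $\ell$ so that $v=-\ell\otimes e$ has norm one. For any $x\in K$ and $\lambda\in\Lambda$, (3.2) gives $\lambda(\delta v-\varepsilon p)(x_n-x)\to-\infty$. Use (2.1).

(ii) Since (N) fails, there are $y_0,y_1\in K$ with $p(y_1-y_0)\in\operatorname{int}C$. Let
$$U=\{\lambda p:\lambda\in\Lambda,\ \sup\nolimits_K\lambda p<\infty\}.$$
For $u\in U$ put
$$M_u=\sup_{y\in K}u(y-y_0)\ge0,\qquad k_u(x)=\frac{\max\{u(x-y_0),0\}}{1+M_u}.$$
Set $k=\sup_{u\in U}k_u$, with $k=0$ if $U=\emptyset$. Since $U$ is bounded, $k$ has these properties:

(a) $k$ is convex, continuous and nonnegative on $X$, $k(y_0)=0$, and $k\le1$ on $K$;

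(b) $k(x)>0$ whenever $u(x-y_0)>0$ for some $u\in U$.

Next let
$$\Theta(\alpha,s)=\big(\sqrt{\alpha^2+s^2}-s\big)^2 .$$
This function is convex and $C^1$ on $\mathbb R^2$, nondecreasing in $\alpha\ge0$, and positive for $\alpha>0$. Its gradient vanishes where $\Theta=0$. Where $\Theta>0$, we have $\partial_s\Theta=-2\Theta/\sqrt{\alpha^2+s^2}<0$. Define
$$g(x)=\Theta\big(k(x),\ell(x-y_0)\big),\qquad F(x)=\{w\otimes e:w\in\partial g(x)\}.$$
The function $g$ is convex and continuous, so $F$ is admissible. Since $g\ge0=g(y_0)$, every $w\in\partial g(x)$ satisfies $w(y_0-x)\le0$. This gives $\xi(y_0-x)\in-C$ for all $\xi\in F(x)$.

Suppose $x\in SOL(F-\varepsilon p,K')$. By (2.1) there are $w\in\partial g(x)$ and $\lambda\in\Lambda$ with $\varepsilon\lambda p(y-x)\le w(y-x)$ for all $y\in K$. For $y\in K$ and $0<t<1$, property (a) gives $k(x+t(y-x))\le k(x)+t$. Hence
$$t\,w(y-x)\le\Theta\big(k(x)+t,\ \ell(x-y_0)+t\ell(y-x)\big)-g(x).$$
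Let $(A_1,A_2)$ be the gradient of $\Theta$ at $(k(x),\ell(x-y_0))$. Dividing by $t$ and letting $t\downarrow0$, we obtain
$$\varepsilon\lambda p(y-x)\le A_1+A_2\,\ell(y-x)\qquad\forall y\in K.\tag{3.3}$$

*Case 1: $g(x)>0$.* Then $A_2<0$. Put $y=x_n$ in (3.3). By (3.2), the left side is bounded below while the right side tends to $-\infty$, which is impossible.

*Case 2: $g(x)=0$.* Then $A_1=A_2=0$, so $\lambda py\le\lambda px$ on $K$. Thus $\lambda p\in U$ and $\lambda p(x-y_0)\ge\lambda p(y_1-y_0)>0$. By (b), $k(x)>0$, so $g(x)>0$, again a contradiction.

Now let $p$ be compact. If $U=\emptyset$, then $k=0$ and $F$ already has the required continuity. Otherwise, $U$ has a dense sequence $(u_j)_{j\ge1}$, because $p^*$ is compact. Replace $k$ by $\sum_j2^{-j}k_{u_j}^2$. Properties (a) and (b) persist, and the new $k$ is differentiable, with
$$k'(x)=\sum_j2^{1-j}\,\frac{k_{u_j}(x)}{1+M_{u_j}}\,u_j .$$
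On $K^\delta$ we have $k_{u_j}\le1+\delta\|p\|$, so both series converge uniformly there. Hence $k$ and $k'$ are continuous on $K^\delta$ from the weak to the norm topology. By the chain rule, so is $F=g'\otimes e$.

(iii) By Lemma 2.7, some $E_r$ is unbounded. Choose $\ell\in X^*$ and distinct $x_n\in E_r$ with $\ell(x_n)\to+\infty$. Choose $y_n\in K_r$ and $\lambda_n\in\Lambda$ with $\lambda_np(x_n-y_n)\ge0$. Define
$$F(x_n)=\{t(\lambda_np)\otimes e:0\le t\le n\},\qquad F(x)=\{0\}\ \text{ at all other points}.$$
Each $x\in X$ has a weak neighborhood containing no $x_n$ different from $x$, and $0\in F(x)$. So $F$ is completely upper semi-continuous. Also $\xi(y_n-x_n)\in-C$ for all $\xi\in F(x_n)$.

For $n\ge\varepsilon$, the operator $\xi=\varepsilon(\lambda_np)\otimes e$ belongs to $F(x_n)$ and satisfies $\lambda_n(\xi-\varepsilon p)=0$. By (2.1), $x_n\in SOL(F-\varepsilon p,K')$. □

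**Theorem 3.5.** *Let $p\in L(X,Y)$, and let $\mathcal F$ be the class of admissible coercive mappings on $K$.*

(i) *The following are equivalent:*

- *(W) or (N) holds;*
- *$SOL(F-\varepsilon p,K)\ne\emptyset$ for all $F\in\mathcal F$ and all $\varepsilon>0$;*
- *for each $F\in\mathcal F$, this set is nonempty for some $\varepsilon>0$.*

(ii) *The following are equivalent:*

- *(S) holds;*
- *$SOL(F-\varepsilon p,K)$ is nonempty and bounded for all $F\in\mathcal F$ and all $\varepsilon>0$;*
- *for each $F\in\mathcal F$, this set is bounded for some $\varepsilon>0$.*

(iii) *If $K_r\neq\emptyset$ and $\varepsilon>0$, the union of the sets $SOL(F-\varepsilon p,K)$ over all $r$-coercive $F\in\mathcal F$ is exactly $E_r$. Under (S) this set is bounded.*

*For compact $p$, all three statements remain true when $\mathcal F$ is reduced to the mappings allowed in [15, Theorem 3.10].*

*Proof.* In (i) and (ii), the first statement implies the second by Lemma 2.7 and Proposition 3.3. The second trivially implies the third. The third implies the first by Proposition 3.4(ii) and (iii), respectively.

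In (iii), one inclusion and the boundedness follow from Proposition 3.3(iii) and Lemma 2.7. For the other inclusion, let $x_0\in E_r$ and take $y\in K_r$ and $\lambda\in\Lambda$ with $\lambda p(x_0-y)\ge0$. Put $F(x_0)=\{t(\lambda p)\otimes e:0\le t\le\varepsilon\}$ and $F(x)=\{0\}$ elsewhere. As above, $F$ is admissible and $r$-coercive, and $x_0\in SOL(F-\varepsilon p,K)$.

For compact $p$, all the mappings constructed are completely upper semi-continuous on $K$, have compact convex values and satisfy $(C_2)$. This proves the last assertion. □

A bound independent of $\varepsilon$ allows the perturbation to be removed.

**Corollary 3.6.** *Let (W) hold, let $F$ be admissible and coercive on $K$, and let $\varepsilon_n\downarrow0$. Then there is a bounded sequence $x_n\in SOL(F-\varepsilon_np,K)$. Every weak cluster point of any such sequence lies in $SOL(F,K)$.*

*Proof.* Proposition 3.3(i) gives the sequence. By (2.1) and Lemma 2.6(i), there are $\lambda_n\in\Lambda$ with $m(x_n,\lambda_n,y)\ge\varepsilon_n\lambda_np(y-x_n)$ for all $y\in K$. Given a weak cluster point $x$, pass to a subnet along which $(x_n,\lambda_n)$ converges to some $(x,\lambda)$. Lemma 2.6(ii) gives $m(x,\lambda,y)\ge0$ for all $y\in K$. Apply Lemma 2.6(iii) and (2.1). □

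**Remark 3.7.** By Lemma 2.8, Theorem 3.5 contains [15, Theorem 3.10]. In that setting, the hypothesis $p\in\operatorname{int}P^S$ is necessary for boundedness, whereas $p\in\operatorname{int}P^W$ already suffices for existence.

In the scalar case, (S) and (W) both say that $p\in\operatorname{int}barr(K)$. Indeed, (2.3) puts a ball about $p$ in $barr(K)$. Conversely, if $p\in\operatorname{int}barr(K)$, every functional is bounded above on $\{x\in K:px\ge t\}$, so this set is bounded. Thus, within our class of mappings, the scalar directions that always preserve solvability are those considered in [13, 20] together with the functionals constant on $K$.

**Example 3.8.** Let $H\neq\{0\}$ be a Hilbert space, and take
$$X=Y=\mathbb R\times H,\qquad C=\{(t,v):t\ge\|v\|\},\qquad K=\{(t,v):t\ge0\},\qquad p=-I .$$
For $z=(z_0,z_1)$, the set in (W) is $\{(t,v):t\ge0,\ t+\|v+z_1\|\le-z_0\}$, which is bounded. So $GVVI(F-\varepsilon p,K)$ is solvable for every admissible coercive $F$ and every $\varepsilon>0$. Yet $\operatorname{int}barr(K)=\emptyset$, and $p$ is not compact if $\dim H=\infty$.

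For each $\lambda\in\Lambda$, the functional $\lambda p$ is not constant on $K$ and does not lie in $\operatorname{int}barr(K)$. By the scalar case of Theorem 3.5, there is an admissible coercive scalar mapping $f$ such that the problem with mapping $f-\varepsilon\lambda p$ has no solution for any $\varepsilon>0$. That problem is the $\lambda$-scalarization for $F=f\otimes e$. Hence no functional chosen independently of $F$ yields the existence result.

## 4 Results with the Mapping and the Constraint Set Perturbed Simultaneously

We begin with the situation of [15], where coercivity holds on a neighborhood of $K$. We then require it on $K$ alone.

**Theorem 4.1.** *Let $p\in L(X,Y)$, $\delta_0>0$, $r>0$ and $K_r\ne\emptyset$. Let $F$ be admissible on $K^{\delta_0}$ and satisfy*
$$\forall x\in K^{\delta_0}\setminus B_r\ \ \forall\xi\in F(x)\ \ \exists y\in K_r:\qquad\xi(y-x)\in-C.\tag{4.1}$$
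*If (W) holds, there is $R>0$, depending only on $K,p,r,\delta_0$, with the following properties for every $\varepsilon>0$ and every closed convex $K'$ with $K_r\subseteq K'\subseteq K^{\delta_0}$:*

(i) *$SOL(F-\varepsilon p,K')\cap B_R\ne\emptyset$;*

(ii) *if (S) holds, $\emptyset\ne SOL(F-\varepsilon p,K')\subseteq B_R$.*

*Conversely, if (S) fails, there are $r$ and an admissible $F$ satisfying (4.1) such that $SOL(F-\varepsilon p,K^\delta)$ is unbounded for all $\varepsilon>0$ and $\delta\in[0,\delta_0]$.*

*Proof.* Let $h=h_S$ if (S) holds, and $h=h_W$ otherwise. Take $a,b$ from (2.3). Since $h$ is $\|p\|$-Lipschitz,
$$h_W(x)\ge h(x)\ge a\|x\|-b'\quad\text{on }K^{\delta_0},\qquad\text{where } b'=b+(a+\|p\|)\delta_0 .$$
By (4.1), $F$ is $r$-coercive on each $K'$. Proposition 3.3, applied to $K'$, gives (i) and (ii) for any $R>\max\{r,(b'+r\|p\|)/a\}$. The converse is Proposition 3.4(iii). □

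**Remark 4.2.** The assumptions of [15, Theorem 4.3] imply (4.1) and, by Lemma 2.8, condition (S). That theorem follows from (ii) with $K'=K^\delta$ and $\varepsilon<1/R$. Theorem 4.1 removes the smallness of $\varepsilon$, replaces $1/\varepsilon$ by a constant, and admits more general sets, mappings and directions. Since (S) gives $\lambda p\in\operatorname{int}barr(K)$ for $\lambda\in\Lambda$, the barrier cone assumption of [15] cannot be avoided for boundedness. Example 3.8 shows that it can be avoided for existence.

**Definition 4.3.** Let $K'$ be nonempty, closed and convex, $G:K'\to2^{L(X,Y)}$ and $\Omega\subseteq X$. The pair $(G,K')$ is *$\delta$-close to $(F,K)$ on $\Omega$* if

(i) $K\cap\Omega\subseteq K'+B_\delta$;

(ii) for all $x'\in K'\cap\Omega$ and $\zeta\in G(x')$, there are $x\in K$ and $\xi\in F(x)$ with $\|x'-x\|\le\delta$ and $\|\zeta-\xi\|\le\delta$.

This covers nonlinear set-valued perturbations of $F$. It does not require $F$ to be defined outside $K$.

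**Theorem 4.4.** *Let $p\in L(X,Y)$. Let $F$ be admissible, coercive and bounded on bounded subsets of $K$.*

(i) *If (W) holds, there are $R,c>0$ such that*
$$SOL(G-\varepsilon p,K')\cap B_R\neq\emptyset$$
*whenever $\varepsilon>0$, $0\le\delta\le\min\{1,c\varepsilon\}$, $G$ is admissible on $K'$, and $(G,K')$ is $\delta$-close to $(F,K)$ on $B_R$.*

(ii) *Suppose that (S) holds and $\|\xi\|\le M_0(1+\|x\|)$ for some $M_0$ and all $x\in K$, $\xi\in F(x)$. Then $R$ and $c$ can be chosen so that, in addition, $SOL(G-\varepsilon p,K')\subseteq B_R$ when the closeness holds on $X$.*

(iii) *If (W) fails, the conclusion of (i) is false already for $F=0$.*

*Proof.* Let $F$ be $r$-coercive. Put $h=h_W$ in case (i) and $h=h_S$ in case (ii), and take $a,b$ from (2.3). Set
$$\beta=a+b+(r+2)\|p\|,\qquad\text{and fix }R>\max\{r+1,\ 2\beta/a\}.$$
In both cases there is $M$ such that $\|\xi\|\le M\|x'\|$ whenever $x\in K$, $\xi\in F(x)$, $\|x-x'\|\le1$ and $\|x'\|=R$. In case (ii) we take $M=3M_0$, which works for all $\|x'\|\ge R$. Let $c=a/(4(1+M))$.

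Consider $x'\in K'$ with $\|x'\|=R$. In case (ii), with closeness on $X$, allow any $\|x'\|\ge R$. Let $\zeta\in G(x')$ and choose $x,\xi$ as in Definition 4.3. Since $\|x\|\ge R-1>r$, some $y\in K_r$ satisfies $\xi(y-x)\in-C$. Choose $y'\in K'$ with $\|y'-y\|\le\delta$, so that $\|y'\|\le r+1<R$. From
$$\zeta(y'-x')=\xi(y-x)+(\zeta-\xi)(y'-x')+\xi\big((y'-y)+(x-x')\big)$$
we get
$$\varphi(\zeta(y'-x'))\le2\delta(1+M)\|x'\|\le\tfrac12a\varepsilon\|x'\|.$$
Moreover $h_W(y')\le(r+1)\|p\|$ and $h(x')\ge a\|x'\|-a-b-\|p\|$. Therefore
$$\varphi(\zeta(y'-x'))+\varepsilon h_W(y')-\varepsilon h(x')\le\varepsilon\big(\beta-\tfrac12a\|x'\|\big)<0.\tag{4.2}$$

We have $K'\cap B_R\ne\emptyset$, because $\emptyset\neq K_r\subseteq K'+B_\delta$. Since $h\le h_W$, (4.2) and Lemma 3.2(i), applied to $(G,K')$, give a solution in $B_R$. In case (ii), (4.2) and Lemma 3.2(ii) exclude solutions of norm at least $R$.

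For (iii), take $v$ from Proposition 3.4(i). For every $\delta>0$, the pair $(\delta v,K)$ is $\delta$-close to $(0,K)$ on $X$, and $SOL(\delta v-\varepsilon p,K)=\emptyset$ for all $\varepsilon>0$. □

The next example shows that the order of the restriction $\delta\le c\varepsilon$ is optimal, and that the growth assumption in (ii) cannot be dropped.

**Example 4.5.** Let $X=\mathbb R^2$ be Euclidean, $Y=\mathbb R$, $C=\mathbb R_+$ and $px=-x_1$. Condition (S) holds for both sets $K$ below.

(a) Let $K=[0,\infty)\times\{0\}$, $d(x)=\operatorname{dist}(x,K)$ and $F(x)=-d(x)(1,1)$. Then $F$ vanishes on $K$, and $(F,K^\delta)$ is $\sqrt2\,\delta$-close to $(F,K)$ on $X$. We claim that $SOL(F-\varepsilon p,K^\delta)=\emptyset$ for $\delta>\varepsilon$.

A solution $x$ would minimize the nonzero functional $(\varepsilon-d(x),-d(x))$ on $K^\delta$. So $x$ would be a boundary point, with $d(x)=\delta$. But then the functional is unbounded below on $K$, a contradiction.

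(b) Let $K=[1,\infty)\times\{0\}$ and $F(x)=(0,-x_1^2)$, which is coercive on $K$. For $T\ge1$ put
$$\psi(t)=\varepsilon\int_1^t\max\{s,T\}^{-2}\,ds,\qquad K'=\{x:x_1\ge1,\ 0\le x_2\le\psi(x_1)\}.$$
The function $\psi$ is concave and at most $2\varepsilon/T$. Hence $K'$ is convex, and $(F,K')$ is $(2\varepsilon/T)$-close to $(F,K)$ on $X$. For $t\ge T$ we have $\psi'(t)=\varepsilon/t^2$, so $(t,\psi(t))$ minimizes $\varepsilon y_1-t^2y_2$ on $K'$. Thus $SOL(F-\varepsilon p,K')$ is unbounded, however large $T$ is.

## 5 Conclusion

For admissible coercive mappings on a closed convex subset of a reflexive space, the directions that always preserve solvability are those satisfying (W) or (N). Those that always give a nonempty bounded solution set are the ones satisfying (S), and the bound is independent of $\varepsilon$. For mappings bounded on bounded sets, (W) is the exact condition for solvability to be stable when the mapping and the set both vary. Theorems 3.10 and 4.3 of [15] are special cases of the sufficiency of (S).
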